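\documentclass{llncs}

\usepackage{amssymb,amsmath}
\usepackage{tikz}\usetikzlibrary{automata,arrows}
\usepackage{hyperref}
\usepackage[appendix=append,bibliography=common]{apxproof}
\allowdisplaybreaks

\newtheoremrep{theorem}{Theorem}[section]
\newtheoremrep{lemma}[theorem]{Lemma}
\newtheoremrep{definition}[theorem]{Definition}
\newtheoremrep{proposition}[theorem]{Proposition}
\newtheoremrep{corollary}[theorem]{Corollary}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\obs}{\widetilde{y}}
\newcommand{\Mach}{\mathcal{M}}
\newcommand{\Str}{\mathcal{G}}
\newcommand{\sL}{\mathsf{l}}
\newcommand{\sR}{\mathsf{r}}
\newcommand{\sA}{\mathsf{a}}
\newcommand{\sB}{\mathsf{b}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\DeclareMathOperator{\sgn}{sgn}

\title{Parameter Learning with Unobservable Transitions is Turing Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
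\institute{}

\begin{document}

\maketitle

\begin{abstract}
  The Baum-Welch algorithm extends to Hidden Markov Models (HMMs) with
  loops of unobservable $\epsilon$-transitions, and it still never
  decreases the likelihood. We show that this algorithm can simulate
  every two-counter machine. There are a fixed model and a fixed
  observation over two letters for which it is undecidable whether the
  iteration converges from given initial parameters. The limit of the
  likelihood, which always exists, cannot be approximated within any
  constant factor. Hence no stopping rule can guarantee that most of
  the improvement has been made. The simulation works on open sets of
  initial parameters. If the model is part of the input, it also works
  from uniform parameters and, with probability arbitrarily close to
  one, from random parameters.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

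Sensors miss events, so a probabilistic model of a monitored system
should be able to change its state without producing output.
Bernemann, K\"onig, Schaffeld and Weis \cite{bksw} developed the theory
of HMMs with such $\epsilon$-transitions, including $\epsilon$-loops,
and extended the Baum-Welch algorithm \cite{bpsw} to them. As usual,
the update is repeated until the improvement is small, in the
expectation that the parameters are then close to a local optimum. Our
subject is whether one can ever know that the learning is finished.

Consider a hall $m$ and two rooms $u,v$ that are joined by a door
without a sensor. A person enters the left or the right room (symbols
$\sL,\sR$), uses the connecting door any number of times, and returns
from the left or the right room (symbols $\sA,\sB$). The symbol $\#$
records that the person leaves the hall.

\begin{center}
  \begin{tikzpicture}[->,auto]
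    \node[state] (m) at (0,1.7) {$m$};
    \node[state] (u) at (-1.8,0) {$u$};
    \node[state] (v) at (1.8,0) {$v$};
    \draw (-1.3,2.1) -- (m);
    \draw (m) -- node {$\#$} (1.6,2.1);
    \path (m) edge[bend right=12] node[swap] {$\sL$} (u)
          (u) edge[bend right=12] node[swap] {$\sA$} (m)
          (m) edge[bend left=12] node {$\sR$} (v)
          (v) edge[bend left=12] node {$\sB$} (m)
          (u) edge node {$\epsilon$} (v)
          (v) edge[bend left=15] node {$\epsilon$} (u);
  \end{tikzpicture}
\end{center}

Suppose that we observe $\sL\sB\sR\sA\#$, so that both visits end on
the opposite side. If both $\epsilon$-transitions have probability
$(U-1)/(U+1)$, then a visit ends on the opposite side with probability
$(1-1/U)/2$. The algorithm tries to increase this value and replaces
$U$ by $U+1/U+1$. After $t$ iterations the likelihood grows by only
about $1/t^2$ per step, and nothing more seems to happen. However, the
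remaining misfit is of order $1/t$, which is not summable. In a larger
model it can therefore move other parameters arbitrarily far, and these
can in turn change the speed at which $U$ grows. We will see that this
feedback is enough to carry out any computation.

The Baum-Welch algorithm is an instance of the EM algorithm \cite{dlr},
whose convergence has a long history. Wu \cite{wu} gave conditions
under which all limit points are stationary, and Boyles \cite{boyles}
exhibited a generalized EM sequence that does not converge. Sufficient
conditions for the convergence of the parameters are given in
\cite{vaida,noll}, and local guarantees for HMMs in \cite{ybw}. EM for
automata with cycles also appears in \cite{eisner}. On the negative
side, maximizing the likelihood is hard \cite{aw}, EM can be
exponentially slow near a saddle point \cite{bb}, and predicting the
related $k$-means method is PSPACE-complete \cite{rw}. We know of no
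earlier undecidability result for the outcome of an EM iteration.
Undecidable problems about HMMs, such as the one in \cite{kiefer},
involve infinitely many words. For a single observation, even the
\emph{globally} optimal likelihood can be computed, since it is
definable in the first-order theory of the reals.

The closest result is due to Andrade, Frongillo and Piliouras
\cite{afp}, who proved that the continuous-time replicator dynamics of
matrix games is Turing complete. Their simulation takes place on an
invariant submanifold, it need not increase any objective, and its
discrete-time version covers only computations of bounded length. Here
we have a discrete algorithm that has no step size to choose and must
increase one fixed function in every step. Our construction borrows
three ideas: computing with piecewise constant derivatives \cite{amp},
storing counters in the exponents of continuous quantities \cite{hkpv},
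and learning phases of geometrically growing length, as in Shapley's
example for fictitious play \cite{shapley}.

The contributions of this paper are the following.

\noindent$\triangleright$ For every two-counter machine we construct an
HMM and an observation on which the Baum-Welch algorithm simulates the
machine. Each input corresponds to an open set of initial parameters
(Thm.~\ref{thm:main}).

\noindent$\triangleright$ We move the input into the transition graph,
so that the simulation runs from uniform or random initial parameters
(Thm.~\ref{thm:random}).

\noindent$\triangleright$ We deduce that convergence is undecidable,
both for the parameters and for the predictions of the model, that the
limit of the likelihood cannot be approximated, and that there is no
correct stopping rule (Cor.~\ref{cor:undecidable}).

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph*{Hidden Markov Models.}

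We use the setting of \cite{bksw}. A \emph{structure} consists of a
finite set $S$ of states, a start state $s_0$, a finite alphabet
$\Sigma$ and a set of transitions
$(s,a,s')\in S\times(\Sigma\cup\{\epsilon\})\times S$.
\emph{Parameters} $\theta$ give each state a probability function on
its outgoing transitions. They are \emph{positive} if no transition has
probability zero. A structure with parameters is an HMM, provided that
an observable transition can be reached from every state with positive
probability.

An \emph{explanation} of $\obs\in\Sigma^+$ is a path from $s_0$ whose
labels spell $\obs$ and whose last transition is observable. Its weight
is the product of its transition probabilities, and
$P(\obs\mid\theta)$ is the total weight of all explanations.

\paragraph*{Parameter learning.}

Fix an observation $\obs$. Given $\theta^t$, draw an explanation with
probability proportional to its weight and take the expected number of
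traversals of each transition. Normalizing these counts at each state
yields the \emph{update} $\theta^{t+1}$. A state whose counts are all
zero keeps its parameters. We call $\theta^0,\theta^1,\dots$ a
\emph{run}. The counts solve linear equations, so all $\theta^t$ are
rational and computable if $\theta^0$ is rational. The likelihood
$L_t=P(\obs\mid\theta^t)$ is non-decreasing \cite{bksw} and hence has a
limit $L_\infty$. We say that \emph{the predictions converge} if
$P(\widetilde w\mid\theta^t)$ converges for every word $\widetilde w$.

\paragraph*{Counter machines.}

A two-counter machine $\Mach$ has finitely many instructions. One is
initial, and some of the others are halting. A non-halting instruction
$q$ tests whether a counter $i\in\{1,2\}$ is zero. Depending on the
outcome, it adds a vector $(d_1,d_2)\in\{-1,0,1\}^2$ to the counters and
continues with an instruction $q'$. Only a counter that has just been
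found positive may be decremented. The input $c=(c_1,c_2)\in\N^2$ gives
the initial counter values. There is a machine for which it is
undecidable whether it halts on a given input \cite{minsky}.

We assume that $q$ and its two possible next instructions are pairwise
distinct. To achieve this, take three copies of the program and move
from copy $n$ to copy $n+1$ or $n+2$ modulo $3$, according to the
outcome of the test.

\section{Learning a Single Module}
\label{sec:modules}

We begin by solving the introductory example, together with three
variants that have no $\epsilon$-transitions. A \emph{module} has an
entry state $m$ and a single exit transition, labelled $\#$. There are
four kinds.

\begin{itemize}
\item A \emph{loop module} is the system depicted in the introduction.
\item A \emph{plain module} has the same transitions from $m$, but no
  $\epsilon$-transitions. Both $u$ and $v$ have an $\sA$- and a
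  $\sB$-transition to $m$.
\item A \emph{blind module} is a plain module in which $u$ and $v$ are
  the same state.
\item A \emph{marked module} has the transitions $(m,\sL,m)$,
  $(m,\sA,u)$, $(m,\sB,u)$ and $(u,\sR,m)$. Its exit transition starts
  in $u$.
\end{itemize}

During learning, every traversal of a module will read one of the words
\[ \sigma_+=\sL\sB\sR\sA\#, \qquad \sigma_-=\sL\sA\sR\sB\#. \]

\begin{lemmarep}[Update of a module]
  \label{lem:module}
  Consider an update from positive parameters in which the expected
  numbers of traversals of a module with $\sigma_+$ and $\sigma_-$ are
  $n^+$ and $n^-$, not both zero. Let $f=(n^+-n^-)/(n^++n^-)$. After the
  update the module produces $\sigma_\pm$ with probability
  $(1\pm\rho)^2/108$. Here $\rho=0$ for a blind or marked module and
  $\rho=f$ for a plain module.

  In a loop module both $\epsilon$-transitions receive the probability
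  $(U'-1)/(U'+1)$, and $\rho=-1/U'$, where
  \[ U'=\frac{4}{1-\kappa}-2+f \]
  and $\kappa$ is the product of their old probabilities. If both old
  probabilities were $(U-1)/(U+1)$, then $U'=U+1/U+f$.
\end{lemmarep}

\begin{proof}
  Both words contain each of the five letters once. So in every module
  the three transitions from $m$ receive probability $1/3$. In a blind
  or marked module the two transitions from $u$ receive $1/2$. In a
  plain module $(u,\sB,m)$ and $(v,\sA,m)$ receive $(1+f)/2$. This
  settles these three kinds.

  A traversal of a loop module enters $\{u,v\}$ twice. Each time, the
  number $i\ge1$ of visits to the state of entry has conditional
  probability proportional to $\kappa^{i-1}$, and so its mean is
  $1/(1-\kappa)$. The other state is visited $i$ times for $\sigma_+$
  and $i-1$ times for $\sigma_-$. On average, each of $u,v$ is thus
  visited
  \[ \frac{2}{1-\kappa}-\frac{1-f}{2}=\frac{U'+1}{2} \]
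  times per traversal, and it is left exactly once by its observable
  transition. Hence both $\epsilon$-transitions receive
  $q=(U'-1)/(U'+1)$. The probability of returning to $m$ from the
  opposite side is then $q/(1+q)=(1-1/U')/2$, which gives $\rho$.
  Finally, $\kappa=(U-1)^2/(U+1)^2$ implies $4/(1-\kappa)=U+2+1/U$.
  \qed
\end{proof}

\section{Computing with Tanks}
\label{sec:tanks}

Next we translate $\Mach$ into a system that pumps fluid between tanks.
Every instruction $q$ has four \emph{tanks} $q_0,q_1,q_2,q_*$. The
configuration with instruction $q$ and counters $c$ is represented, at
scale $V>0$, by the vector
\[ x(q,c,V)=V\cdot\big(q_0+\tfrac12 4^{c_1}q_1+\tfrac12 4^{c_2}q_2\big), \]
where tanks are identified with unit vectors. Counter $i$ is zero
exactly if $q_i$ holds less than $q_0$. For a set $A$ of tanks we write
$x[A]=\sum_{j\in A}x_j$.

A \emph{mode} $k$ consists of a set $A_k$ of four tanks and an integer
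vector $b_k$ of pumping rates, which are at least $-1$ and vanish
outside $A_k$. Let $q$ test counter $i$ and put $\bar\imath=3-i$. For
each outcome, with next instruction $q'$ and increments $d_1,d_2$, let
$\lambda_0=512$, $\lambda_1=512\cdot4^{d_1}$ and
$\lambda_2=512\cdot4^{d_2}$. Let $(a,a')=(i,0)$ for the outcome zero
and $(a,a')=(0,i)$ otherwise. The modes of $q$ are listed below. The
first, called the \emph{test mode}, is shared by both outcomes. In each
row, $A_k$ consists of the three-element set $H$ and the further tank.

\begin{center}
  \renewcommand{\arraystretch}{1.25}
  \setlength{\tabcolsep}{6pt}
  \begin{tabular}{|c|c|c|l|}
    \hline
    & $H$ & further tank & $b_k$ \\
    \hline
    1 & $\{q_0,q_1,q_2\}$ & $q_*$ & $-q_0-q_i+q_*$ \\
    2 & $\{q_{a'},q_{\bar\imath},q_*\}$ & $q'_{a'}$
      & $-q_{a'}+\lambda_{a'}q'_{a'}$ \\
    3 & $\{q'_{a'},q_{\bar\imath},q_*\}$ & $q'_{\bar\imath}$
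      & $-q_{\bar\imath}+\lambda_{\bar\imath}q'_{\bar\imath}$ \\
    4 & $\{q'_{a'},q'_{\bar\imath},q_*\}$ & $q'_a$
      & $-q_*+\lambda_aq'_a+\lambda_{a'}q'_{a'}$ \\
    \hline
  \end{tabular}
\end{center}

A halting instruction $q$ has a single \emph{final mode}, with
$H=\{q_0,q_1,q_2\}$, further tank $q_*$ and $b_k=q_0+q_1+q_2+q_*$. We
call the sets $H$ \emph{junctions}, and the mode listed with $H$ its
\emph{successor}.

\begin{lemmarep}[Properties of the tank system]
  \label{lem:tanks}
  \begin{enumerate}
  \item The sets $A_k$ are pairwise distinct. If $A_k=H\cup\{j\}$ for a
    junction $H$, then $b_k(j)\ge1$ if $k$ is the successor of $H$, and
    $b_k(j)=-1$ otherwise.
  \item Start with $X_0q_0+X_1q_1+X_2q_2$, where all $X_n>0$ and
    $X_a<X_{a'}$. Run modes 1--4 in this order, each until a tank
    becomes empty. The intermediate vectors are supported on the
    junctions in rows 2--4, and the result is
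    $\sum_n\lambda_nX_nq'_n$.
  \end{enumerate}
\end{lemmarep}

\begin{proof}
  Each $A_k$ contains exactly one tank of the form $q_*$, which
  identifies its instruction. In rows 1--4 it contains $3,2,1,0$ of the
  tanks $q_0,q_1,q_2$ and $0,1,2,3$ tanks of $q'$, and $q'$ identifies
  the outcome. So the sets are distinct. Apart from its successor,
  $\{q_0,q_1,q_2\}$ is contained only in the fourth modes of
  instructions $p$ that lead to $q$, and these drain $p_*$. Apart from
  its successor, the junction in row $n>1$ is contained only in the
  mode in row $n-1$. The remaining tank of that mode is $q_a$, $q_{a'}$
  or $q_{\bar\imath}$ respectively, and it is drained.

  For the second claim, mode 1 leaves $X_a$ in $q_*$ and $X_{a'}-X_a$
  in $q_{a'}$. Mode 2 puts $\lambda_{a'}(X_{a'}-X_a)$ into $q'_{a'}$,
  and mode 3 puts $\lambda_{\bar\imath}X_{\bar\imath}$ into
  $q'_{\bar\imath}$. Mode 4 adds $\lambda_aX_a$ to $q'_a$ and
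  $\lambda_{a'}X_a$ to $q'_{a'}$. \qed
\end{proof}

Thus four modes execute one instruction and multiply the scale by
$512$. This growth will outpace the errors of the simulation.

\section{Simulation by Parameter Learning}
\label{sec:simulation}

\subsection{The Structure and the Observation}

Let $J$ consist of the tanks and two further elements $\on,\off$. The
structure $\Str$ contains a start state $s_0$, a state $s_k$ for each
mode $k$, and these modules:
\begin{itemize}
\item a loop module for each $j\in J$, a marked module and a first
  blind module, all of which exit to $s_0$;
\item a plain module, which exits to the entry of the loop module
  $\on$;
\item a second blind module, which exits to the entry of the loop
  module $\off$.
\end{itemize}

Let $W$ be a set of $M$ new letters, half of them with sign $+$ and
half with sign $-$. For each $w\in W$, the state $s_k$ has one
$w$-transition, which leads to the entry of a module $\pi(k,w)$. We
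choose $\pi$ such that $n^+_{jk}$ positive and $n^-_{jk}$ negative
letters lead to the loop module $j$, where
\[
  (n^+_{jk},n^-_{jk})=
  \begin{cases}
    (b_k(j)+1,\,b_k(j)+1) & \text{if $j\in A_k$,}\\
    (4,2) & \text{if $j$ is a tank outside $A_k$,}\\
    (2,2) & \text{if $j=\on$ and $k$ is not final,}\\
    (2,2) & \text{if $j=\off$ and $k$ is final,}\\
    (0,0) & \text{otherwise.}
  \end{cases}
\]
The number $M$ is so large that letters are left over for every $k$.
These lead to the marked module if $k$ is a test mode, and to the first
blind module otherwise.

The modes, the elements of $J$ and the symbols $*,!,?$ also serve as
letters. The transitions from $s_0$ are as follows. For each mode $k$,
both $*$ and $k$ lead to $s_k$. Each $j\in J$ leads to its loop module.
The letter $!$ leads to the plain module and to the second blind
module, and $?$ leads to the plain module.

The observation $\obs$ is a concatenation, in any order, of the
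following \emph{blocks}.

\begin{center}
  \renewcommand{\arraystretch}{1.2}
  \setlength{\tabcolsep}{6pt}
  \begin{tabular}{|l|l|}
    \hline
    block & number of copies \\
    \hline
    $*\,w\,\sigma_{\sgn w}$ & one for each $w\in W$ \\
    $k\,w\,\sigma_+$ and $k\,w\,\sigma_-$
      & four of each, for each mode $k$ and $w\in W$ \\
    $!\,\sigma_+\sigma_+$, $?\,\sigma_+\sigma_+$ and $?\,\sigma_-\sigma_-$
      & one of each \\
    $j\,\sigma_+$ and $j\,\sigma_-$ & as specified below, for each $j\in J$ \\
    \hline
  \end{tabular}
\end{center}

A block that does not begin with $*$ or $!$ determines the modules that
it traverses. We choose the numbers in the last row such that these
blocks together traverse the loop module $j$ with $(\sigma_+,\sigma_-)$
exactly
\[ (3D-1,\,D-1),\qquad (3D,\,D),\qquad (7D/2,\,3D/2) \]
times, for $j$ a tank, $j=\off$ and $j=\on$ respectively. Here $D\ge M$
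is a fixed even number, large enough for every block to occur.

Every explanation returns to $s_0$ at the end of each block. Hence the
likelihood is a product over the blocks and the counts are sums over
the blocks. Every transition occurs in some explanation, so positive
parameters stay positive. For $t\ge1$, the total probability of a
letter at $s_0$ is its frequency among the first letters of the blocks.
By Lemma~\ref{lem:module}, $\theta^t$ is then determined by the
following quantities.

\begin{center}
  \renewcommand{\arraystretch}{1.2}
  \setlength{\tabcolsep}{6pt}
  \begin{tabular}{|l|l|}
    \hline
    $z_k(t)$ & share of $(s_0,*,s_k)$ in the probability of $*$ \\
    $\zeta(t)$ & share of the plain module in the probability of $!$ \\
    $r_{kw}(t)$ & $M$ times the probability of $w$ at $s_k$ \\
    $U_j(t)$ & the value $U$ of the loop module $j$ \\
    $\rho(t)$ & the value $\rho$ of the plain module \\
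    \hline
  \end{tabular}
\end{center}

The first three are also defined for $t=0$. We call $z_k$ the
\emph{weight} of mode $k$.

\subsection{Recovering the Tanks}

Fix $0<\gamma<1/M$. From now on, $\theta^0$ is positive and gives
probability at least $\gamma$ to every transition that does not start
in $s_0$. \emph{All constants, including those in $O$, $\Omega$ and
$\Theta$, depend only on $\Mach$ and $\gamma$.} Logarithms are natural.

The fluid in tank $j$ will be, up to a bounded error, the amount by
which $\sum_{\tau<t}1/U_j(\tau)$ exceeds $2\log t$, added to an initial
value. The next proposition says that the modes pump in proportion to
their weights, and that the weight of a mode is exponential in the
amount of fluid in its four tanks.

\begin{propositionrep}[Levels]
  \label{prop:levels}
  For $t\ge1$ we have $U_j(t)=\Theta(t)$ and $\log r_{kw}(t)=O(1/t)$.
  Moreover, any real vector $\ell(1)$ indexed by the tanks extends to a
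  sequence of \emph{levels} $\ell(t)$ with the following properties.
  \begin{enumerate}
  \item[(L1)] $\ell_j(t+1)-\ell_j(t)=\omega_j(t)\sum_kz_k(t)b_k(j)$,
    where $\omega_j(t)=\Theta(1/t)$ is positive.
  \item[(L2)] For all modes $k,k'$ and $\beta=4/M$, the quantity
    \[ \log\frac{z_{k'}(t)}{z_k(t)}
       -\beta\big(\ell(t)[A_{k'}]-\ell(t)[A_k]\big) \]
    differs from its value at $t=1$ by $O(1)$.
  \item[(L3)] For every mode $k$ and all $1\le t_1\le t_2$,
    \[ \ell(t_2)-\ell(t_1)=\frac{\log(t_2/t_1)}{D}\,b_k
       +O\Big(1+\sum_{t_1\le t<t_2}\frac{1-z_k(t)}{t}\Big). \]
  \end{enumerate}
\end{propositionrep}

\begin{proof}
  \emph{The loop modules.} Let $f_j(t)$ be the value $f$ of
  Lemma~\ref{lem:module} for the loop module $j$ in the update of
  $\theta^t$. The blocks beginning with $*$ contribute at most $M$
  traversals. The block beginning with $!$ contributes at most one, with
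  $\sigma_+$. So the numerator of $f_j(t)$ is at least $2D-M\ge D$ and
  the denominator is at most $5D+M+1\le7D$. Thus $1/7\le f_j(t)\le1$ for
  all $t\ge0$. Lemma~\ref{lem:module} gives $2\le U_j(1)\le4/\gamma$ and
  $1/7\le U_j(t+1)-U_j(t)\le3/2$. Hence $U_j(t)=\Theta(t)$.

  \emph{The states $s_k$.} Let $t\ge1$. Write $\rho_{kw}$ for the value
  $\rho$ of the module $\pi(k,w)$, which is $-1/U_j$ for the loop module
  $j$ and $0$ otherwise. The conditional probability that the block
  $*\,w\,\sigma_{\sgn w}$ passes through $s_k$ is
  \[ p_{kw}=\frac{z_kg_{kw}}{\sum_{k'}z_{k'}g_{k'w}},
     \qquad\text{where } g_{kw}=r_{kw}\,(1+\rho_{kw}\sgn w)^2. \]
  The update is
  \[ z_k(t+1)=\frac1M\sum_wp_{kw},\qquad
     r_{kw}(t+1)=\frac{8+p_{kw}}{8+z_k(t+1)}. \]
  These two formulas also hold for $t=0$, with the corresponding
  conditional probabilities $p_{kw}$.

  Put $\Delta(t)=\max_{k,w}|\log r_{kw}(t)|$ and
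  $\eta(t)=\max_{k,w}|\log g_{kw}(t)|$. Then $\Delta(1)\le1/8$ and
  $\eta(t)\le\Delta(t)+O(1/t)$. We have $|\log(p_{kw}/z_k)|\le2\eta$.
  Since $p_{kw}\le1$, this yields
  $|p_{kw}-p_{kw'}|\le|\log p_{kw}-\log p_{kw'}|\le4\eta$. Therefore
  \[ \Delta(t+1)\le\tfrac18\max_{k,w}|p_{kw}-z_k(t+1)|
     \le\tfrac12\eta(t)\le\tfrac12\Delta(t)+O(1/t). \]
  It follows that $\Delta(t)$, $\eta(t)$ and $\log(p_{kw}/z_k)$ are all
  $O(1/t)$.

  \emph{The weights.} For numbers whose logarithms are $O(1/t)$, the
  logarithm of the mean and the mean of the logarithms differ by
  $O(t^{-2})$. We apply this to the numbers $p_{kw}/z_k$, and to the
  numbers $r_{kw}$, whose mean over $w$ is exactly $1$. Up to an error
  $O(t^{-2})$ and a term that does not depend on $k$, we obtain that
  $\log(z_k(t+1)/z_k(t))$ equals
  \[ \frac2M\sum_w\rho_{kw}\sgn w
     =-\frac2M\sum_{j\in J}\frac{n^+_{jk}-n^-_{jk}}{U_j}
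     =-\beta\sum_{\text{tanks }j\notin A_k}\frac1{U_j}. \]
  Consequently, the increment of $\log(z_{k'}/z_k)$ at time $t$ is
  \begin{equation}
    \label{eq:weights}
    \beta\sum_{j\in A_{k'}}\frac1{U_j(t)}
    -\beta\sum_{j\in A_k}\frac1{U_j(t)}+O(t^{-2}).
  \end{equation}

  \emph{The levels.} For a tank $j$ define
  \begin{align*}
    N_j(t)&=4D-2+\sum_kz_k(t)(n^+_{jk}+n^-_{jk}),\\
    G_j(t)&=2D+\sum_kz_k(t)(n^+_{jk}-n^-_{jk}).
  \end{align*}
  Both are $\Theta(1)$, and the choice of $n^\pm_{jk}$ gives
  $N_j-2G_j=2\sum_kz_kb_k(j)$. As $p_{kw}=z_k+O(1/t)$, we have
  $f_j=G_j/N_j+O(1/t)$. By Lemma~\ref{lem:module},
  \begin{equation}
    \label{eq:logU}
    \log\frac{U_j(t+1)}{U_j(t)}=\frac{G_j}{N_jU_j}+O(t^{-2}).
  \end{equation}
  We define the levels by
  \[ \ell_j(t+1)-\ell_j(t)=\frac1{U_j}-\frac{2G_j}{N_jU_j}
     =\frac{2}{N_jU_j}\sum_kz_kb_k(j). \]
  This is (L1). Summing and using (\ref{eq:logU}) and $U_j=\Theta(t)$,
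  we get
  \[ \sum_{1\le\tau<t}\frac1{U_j(\tau)}
     =\ell_j(t)-\ell_j(1)+2\log t+O(1). \]
  Now sum (\ref{eq:weights}) over time. The terms $2\log t$ cancel
  because $|A_k|=|A_{k'}|$, and (L2) follows.

  For (L3), note that $\sum_{k'}z_{k'}b_{k'}(j)=b_k(j)+O(1-z_k)$. If
  $b_k(j)\neq0$, then $j\in A_k$ and so $G_j=2D+O(1-z_k)$. Together with
  (\ref{eq:logU}), this shows for every tank $j$ that
  \[ \ell_j(t+1)-\ell_j(t)
     =\frac{b_k(j)}{D}\log\frac{U_j(t+1)}{U_j(t)}
     +O\Big(\frac{1-z_k(t)}{t}+\frac1{t^2}\Big). \]
  Summation and $U_j=\Theta(t)$ give the claim. \qed
\end{proof}

\subsection{Following the Computation}

The initial parameters will be chosen such that, for some
\emph{tolerance} $E$,
\begin{equation}
  \label{eq:tolerance}
  \frac{z_{k'}(t)}{z_k(t)}\le
  \exp\big(\beta\,(\ell(t)[A_{k'}]-\ell(t)[A_k]+E)\big)
  \quad\text{for all $k,k'$ and $t\ge1$.}
\end{equation}
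This remains true if $E$ is increased. A mode is \emph{weak} at time
$t$ if its weight is at most $e^{-\beta E}$. The run is \emph{at the
junction $H$ with tolerance $E$} if $|\ell_j(t)|\le E$ for all tanks
$j\notin H$.

At a junction, all modes that contain $H$ compete. Each competitor of
the successor drains its own fourth tank and thereby loses weight,
while the successor fills its fourth tank. So the successor wins.

\begin{lemmarep}[One phase]
  \label{lem:phase}
  There is a constant $C_1$ with the following property. Let $E\ge C_1$
  satisfy (\ref{eq:tolerance}), and let the run be at the junction $H$
  with tolerance $E$ at time $t_0\ge1$. Let $x$ agree with $\ell(t_0)$ on
  $H$ and be zero elsewhere, and assume $x_j\ge C_1E$ for $j\in H$. Let
  $k$ be the successor of $H$.
  \begin{enumerate}
  \item If $k$ is final, then $z_k(t)\to1$.
  \item Let $k$ be non-final. Assume that for some $0<T\le E^3$ the
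    support of $x'=x+Tb_k$ is a junction $H'$, and that $x'_j\ge C_1E$
    for $j\in H'$. Then at some time $t_2>t_0$ the run is at $H'$ with
    tolerance $4E$, and $\ell(t_2)=x'+O(E)$. All final modes are weak
    for $t_0\le t<t_2$, and all modes except $k$ are weak at time
    $t_2-1$.
  \end{enumerate}
\end{lemmarep}

\begin{proof}
  We call $\log(t'/t)$ the \emph{length} of a time window $[t,t']$. By
  (\ref{eq:tolerance}), a mode $k'$ is weak whenever
  $\ell[A_{k'}]\le\ell[A_k]-2E$. By (L1), a single step changes a level
  by $O(1)$. In a window of length at most $E^4$, the contributions of
  weak modes to a level have total absolute value
  $O(E^4e^{-\beta E})$. This is at most $1$ if $C_1$ is large.

  \emph{The successor takes over.} Let $k_0=k,k_1,\dots,k_n$ be the
  modes that contain $H$, with $A_{k_i}=H\cup\{j_i\}$. By
  Lemma~\ref{lem:tanks} the tanks $j_i$ are distinct, $b_k(j_0)\ge1$,
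  and $b_{k_i}(j_i)=-1$ for $i\ge1$. In particular, none of
  $k_1,\dots,k_n$ is final.

  Consider the window from $t_0$ to $\lceil t_0e^{CE}\rceil$. The
  constant $C\ge1$ is fixed below, and $C_1$ is chosen after $C$. In this
  window all levels change by $O(CE)$. If $A_{k'}$ does not contain
  $H$, then $A_k\setminus A_{k'}$ contains a tank of $H$ and
  $A_{k'}\setminus A_k$ contains none. So
  $\ell[A_k]-\ell[A_{k'}]\ge C_1E-O(CE)\ge2E$, and $k'$ is weak
  throughout the window.

  Up to a total error of $1$ per tank, it follows that $\ell_{j_0}$
  does not decrease, that $\ell_{j_1},\dots,\ell_{j_n}$ do not increase,
  and that the other levels outside $H$ do not change. Since
  $\ell_{j_0}\ge-E-1$, the mode $k_i$ with $i\ge1$ is weak whenever
  $\ell_{j_i}\le-3E-1$. Hence, throughout the window,
  \begin{equation}
    \label{eq:outside}
    -3E-O(1)\le\ell_j\le E+1\qquad\text{for all $j\notin A_k$.}
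  \end{equation}
  The modes $k_0,\dots,k_n$ have total weight at least $1/2$. By (L1),
  $\ell_{j_0}-\sum_{i\ge1}\ell_{j_i}$ therefore grows by
  $\Omega(CE)-O(1)$ over the window. By (\ref{eq:outside}), the tanks
  $j_1,\dots,j_n$ account for only $O(E)$ of this growth. None of these
  implied constants depends on $C$. So we can fix $C$ such that
  $\ell_{j_0}(t_1)\ge5E$ at some time $t_1$ in the window. At this time
  $\ell(t_1)=x+O(E)$, and all levels in $A_k$ are at least $5E$.

  For $k'\neq k$ we have $|A_k\setminus A_{k'}|=|A_{k'}\setminus
  A_k|\ge1$. Thus, whenever the levels in $A_k$ are at least $4E$ and
  all other levels are at most $2E$,
  \begin{equation}
    \label{eq:lead}
    \ell[A_k]-\ell[A_{k'}]\ge2E\qquad\text{for all $k'\neq k$,}
  \end{equation}
  and all modes except $k$ are weak. This applies at time $t_1$.

  \emph{The final case.} While (\ref{eq:lead}) holds, each level in
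  $A_k$ grows by $\Omega(1/t)$ per step and each other level changes by
  $O(e^{-\beta E}/t)$. So all differences in (\ref{eq:lead}) grow by
  $\Omega(1/t)$. By induction this continues forever, the differences
  tend to infinity, and (\ref{eq:tolerance}) gives $z_k\to1$.

  \emph{The non-final case.} Exactly one tank $j^*\in A_k$ lies outside
  $H'$. It satisfies $b_k(j^*)=-1$ and $x_{j^*}=T$. Let $t_2>t_1$ be the
  first time at which a level in $A_k$ is below $4E$, or $\infty$ if
  there is none. Consider the times $t_1\le t\le t_2$ with
  $\log(t/t_1)\le E^4$. By induction, all modes except $k$ are weak at
  those times before $t_2$: as long as this is so, only weak modes act
  outside $A_k$, and the levels there stay at most $E+2\le2E$. Now (L3)
  gives
  \begin{equation}
    \label{eq:straight}
    \ell(t)=x+\frac{\log(t/t_1)}{D}\,b_k+O(E).
  \end{equation}
  Since $T\le E^3$, the coordinate $j^*$ shows that $t_2$ lies within
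  this window and that $\log(t_2/t_1)/D\le T+O(E)$.

  At time $t_2$, the tanks of $A_k$ with $b_k(j)\ge0$ have level at
  least $5E-1$. A drained tank $j\neq j^*$ has level at least
  $x'_j-O(E)>4E$. So the tank that has fallen below $4E$ is $j^*$, and
  $4E-O(1)\le\ell_{j^*}(t_2)<4E$. Hence (\ref{eq:straight}) yields
  $\log(t_2/t_1)/D=T+O(E)$ and $\ell(t_2)=x'+O(E)$. The levels outside
  $A_k$ satisfy (\ref{eq:outside}) up to a further error of $1$, so the
  run is at $H'$ with tolerance $4E$. The statements about weak modes
  were shown along the way. \qed
\end{proof}

Four phases multiply the tolerance by $256$ and the scale by $512$.
The relative errors are therefore summable. In the following
definition, $C_0$ is a sufficiently large integer constant.

\begin{definition}[Encoding of an input]
  \label{def:encoding}
  Positive parameters $\theta^0$ \emph{encode} $c\in\N^2$ if there are
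  $E\ge C_04^{c_1+c_2}$ and $V\in[C_0E,2C_0E]$ such that, with $q$ the
  initial instruction and $x=x(q,c,V)$,
  \begin{enumerate}
  \item every transition that does not start in $s_0$ has probability
    at least $\gamma$,
  \item $\big|\log(z_{k'}(0)/z_k(0))-\beta(x[A_{k'}]-x[A_k])\big|
    \le\beta E/2$ for all modes $k,k'$,
  \item $\zeta(0)/(1-\zeta(0))\le e^{-E}$.
  \end{enumerate}
\end{definition}

\begin{propositionrep}[Simulation]
  \label{prop:simulation}
  Let $\theta^0$ encode $c$ and put $\ell(1)=x$. If $\Mach$ reaches the
  configuration $(q^{(n)},c^{(n)})$ after $n$ steps, then at some time
  the run is at the junction $\{q^{(n)}_0,q^{(n)}_1,q^{(n)}_2\}$ with
  tolerance $256^nE$, and the levels of these three tanks agree with
  $x(q^{(n)},c^{(n)},512^nV)$ up to a relative error of $1/10$.

  If $\Mach$ halts on $c$, then the weight of one final mode tends to
  $1$. Otherwise the final modes have total weight at most $1/100$ for
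  all $t\ge1$, and the total weight of the test modes has both $0$ and
  $1$ as limit points.
\end{propositionrep}

\begin{proof}
  Under $\theta^0$, every module produces each of $\sigma_\pm$ with
  probability in $[\gamma^7,1]$. So the first update changes each weight
  by a factor $\Theta(1)$. The second condition of
  Def.~\ref{def:encoding} and (L2) now imply (\ref{eq:tolerance}), since
  $E\ge C_0$ is large.

  Put $E_n=256^nE$ and $V_n=512^nV$, so that $V_n/E_n\ge2^nC_0$. We
  prove the first claim by induction on $n$, with relative error at most
  $(1-2^{-n})/10$. For $n=0$ it holds at time $1$.

  Suppose that it holds for $n$, with levels $X_0,X_1,X_2$, and that
  $q^{(n)}$ tests counter $i$. We have $0.9V_n\le X_0\le1.1V_n$. If the
  counter is zero, then $0.45V_n\le X_i\le0.55V_n$, and otherwise
  $X_i\ge1.8V_n$. So $X_a<X_{a'}$ holds for the true outcome of the
  test. Consider the four exact steps of Lemma~\ref{lem:tanks}, started
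  from $X_0,X_1,X_2$. All non-zero entries of the vectors involved lie
  between $V_n/3$ and
  \[ 2048^{n+1}\,4^{c_1+c_2}\,V\le2\cdot2048^{n+1}E^2\le E_n^3/2. \]
  Each exact step is a linear map $y\mapsto y+y_{j^*}b_k$ of norm
  $O(1)$, where $j^*$ is the tank that becomes empty.

  We apply Lemma~\ref{lem:phase} four times, with the tolerances $E_n$,
  $4E_n$, $16E_n$ and $64E_n$. Inductively, the vectors $x,x'$ in each
  application differ from the exact ones by $O(E_n)$. As
  $V_n\ge C_0E_n$, they satisfy the hypotheses of the lemma if $C_0$ is
  large. We arrive at the junction of $q^{(n+1)}$ with tolerance
  $E_{n+1}$, and with levels $\lambda_hX_h+O(E_n)$ for $h=0,1,2$. The
  relative error has grown by $O(E_n/V_n)=O(2^{-n}/C_0)\le2^{-n}/20$.
  This completes the induction.

  If $\Mach$ halts, the first part of Lemma~\ref{lem:phase} applies at
  the last junction. Otherwise the phases cover all times $t\ge1$, so
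  every final mode always has weight at most $e^{-\beta E}$. Just before
  the end of a phase of step $n$, the mode of that phase has weight
  $1-O(e^{-\beta E_n})$. It is a test mode in the first phase of each
  step and not in the other three. \qed
\end{proof}

\section{Convergence and Stopping Rules}
\label{sec:stopping}

\subsection{The Limit of the Likelihood}

The computation so far has a vanishing effect on the likelihood. The
purpose of the blocks beginning with $!$ and $?$ is to turn halting
into a gain by a constant factor. The plain module can adapt to the
block $!\,\sigma_+\sigma_+$, but only to the extent $\zeta$ that it is
used. The loop modules $\on$ and $\off$ push $\zeta$ down slightly
faster than $1/t$ while the machine runs, and slightly more slowly once
it has halted. This difference decides whether $\zeta$ recovers.

\begin{propositionrep}[Detecting the halt]
  \label{prop:alarm}
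  Let $\theta^0$ encode $c$. Then $(\zeta(t),\rho(t))$ tends to
  $(1,1/3)$ if $\Mach$ halts on $c$, and to $(0,0)$ otherwise.
\end{propositionrep}

\begin{proof}
  The value $\zeta'=\zeta(t+1)$ is the conditional probability under
  $\theta^t$ that the block $!\,\sigma_+\sigma_+$ uses the plain module.
  Put $\xi=\zeta/(1-\zeta)$. Then $\xi(1)=O(e^{-E})$. The plain module
  is also traversed once with $\sigma_+$ and once with $\sigma_-$ by the
  blocks beginning with $?$. For $t\ge1$, Lemma~\ref{lem:module} gives
  \begin{equation}
    \label{eq:odds}
    \rho=\frac{\zeta}{2+\zeta}=\frac{\xi}{2+3\xi},\qquad
    \log\frac{\xi(t+1)}{\xi(t)}=2\log(1+\rho(t))-h(t),
  \end{equation}
  where
  \[ h(t)=2\log\frac{1-1/U_\off}{1-1/U_\on}
     =\frac2{U_\on}-\frac2{U_\off}+O(t^{-2}). \]
  Let $\varphi(t)$ be the total weight of the final modes. Counting
  traversals as in the proof of Prop.~\ref{prop:levels}, we get
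  \begin{align*}
    \frac1{f_\on}&=\frac{5D+\zeta'+4(1-\varphi)}{2D+\zeta'}+O(1/t)
      =\frac52+\frac{4(1-\varphi)-\frac32\zeta'}{2D+\zeta'}+O(1/t),\\
    \frac1{f_\off}&=\frac{4D+1-\zeta'+4\varphi}{2D+1-\zeta'}+O(1/t)
      =2+\frac{4\varphi-(1-\zeta')}{2D+1-\zeta'}+O(1/t).
  \end{align*}
  We also have $U_j(t)=\sum_{1\le\tau<t}f_j(\tau)+O(\log2t)$ by
  Lemma~\ref{lem:module}.

  Suppose that $\Mach$ does not halt, so that $\varphi\le1/100$. Then
  $1/f_\on\ge5/2+1/D-O(1/t)$ and $1/f_\off\le2+1/(2D)+O(1/t)$. Hence
  \[ h(t)\ge\frac{1+1/D}{t}-O\Big(\frac{\log2t}{t^2}\Big). \]
  Since $2\log(1+\rho)\le\xi$, it follows from (\ref{eq:odds}) that
  \[ \xi(t)\le O(e^{-E})\cdot t^{-1-1/D}
     \exp\Big(\sum_{1\le\tau<t}\xi(\tau)\Big). \]
  The series $\sum_tt^{-1-1/D}$ converges and $E\ge C_0$ is large. By
  induction, the sum in the exponent never exceeds $1$. Thus
  $\xi(t)\to0$.

  Suppose that $\Mach$ halts, so that $\varphi\to1$. Then
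  $\limsup1/f_\on\le5/2$ and $\liminf1/f_\off\ge2+1/D$. Hence
  $h(t)\le(1-1/D)/t$ for large $t$. As $\rho\ge0$, (\ref{eq:odds})
  implies $t\,\xi(t)\to\infty$, and so $t\,\rho(t)\to\infty$. Using
  (\ref{eq:odds}) again, we see that $\log\xi$ eventually grows by at
  least $1/t$ per step. Thus $\xi(t)\to\infty$. \qed
\end{proof}

We can now state the main result. Given a number $L>0$, we call a run
\emph{faithful to $c$} if it behaves as follows.
\begin{itemize}
\item If $\Mach$ halts on $c$, then the parameters and the predictions
  converge, and $L_\infty=\frac{1024}{729}\,L$.
\item If $\Mach$ does not halt on $c$, then neither the parameters nor
  the predictions converge, and $L_\infty=L$.
\end{itemize}

\begin{theoremrep}
  \label{thm:main}
  For every two-counter machine $\Mach$ there are a structure over a
  two-letter alphabet, an observation $\obs$ and a rational $L>0$ with
  the following property. For every input $c$ there is a non-empty open
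  set of positive initial parameters whose runs are all faithful to $c$.
  A rational point of this set can be computed from $c$.
\end{theoremrep}

\begin{proof}
  We prove the statement for $\Str$. The reduction to two letters is
  given in Appendix~\ref{sec:binary}. Take $E=C_04^{c_1+c_2}$ and
  $V=C_0E$. The three conditions of Def.~\ref{def:encoding}, with strict
  inequalities, define an open set. To obtain a rational point in it,
  use uniform probabilities outside $s_0$, a small rational $\zeta(0)$,
  and weights proportional to rational approximations of
  $e^{\beta x[A_k]}$. It remains to show that a run is faithful to $c$
  if $\theta^0$ encodes $c$.

  By Prop.~\ref{prop:levels}, $r_{kw}\to1$ and $U_j\to\infty$. Divide
  the probability of each block by that of its first letter, which is a
  rational constant for $t\ge1$. For a block that begins with $*$ or a
  mode, the quotient tends to $1/(108M)$, whatever the weights do. For a
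  block that begins with $j\in J$, it tends to $1/108$. For the three
  remaining blocks it is, up to a term tending to zero, $108^{-2}$ times
  \[ 1-\zeta+\zeta(1+\rho)^2,\qquad(1+\rho)^2,\qquad(1-\rho)^2. \]
  By Prop.~\ref{prop:alarm}, the product of these three expressions
  tends to $\frac{16}9\cdot\frac{16}9\cdot\frac49=\frac{1024}{729}$ if
  $\Mach$ halts, and to $1$ otherwise. Let $L$ be the product of all the
  other limiting factors. It is rational and does not depend on $c$ or
  $\gamma$.

  If $\Mach$ halts, then $z_k$, $r_{kw}$, $\zeta$, $\rho$ and $1/U_j$
  all converge, and hence so do the parameters. A loop module produces
  the same words with the same probabilities as a plain module with
  $\rho=-1/U_j$. So the probability of each word is a polynomial in
  these quantities, and the predictions converge.

  If $\Mach$ does not halt, then the weights do not converge by
  Prop.~\ref{prop:simulation}, so neither do the parameters. Only the
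  marked module can begin its output with $\sL\sL$, and exactly the test
  modes lead to it. Therefore $\sum_{w\in W}P(*\,w\,\sL\sL\mid\theta^t)$
  is within constant factors of the total weight of the test modes. By
  Prop.~\ref{prop:simulation} it does not converge. \qed
\end{proof}

In the halting case the $\epsilon$-loops have probability one in the
limit, so the limiting parameters do not themselves form an HMM. The
limiting predictions are those of an ordinary HMM without
$\epsilon$-transitions.

\subsection{Uniform and Random Initial Parameters}

In applications the initial parameters are usually chosen without prior
knowledge. The \emph{uniform} parameters give equal probability to all
transitions leaving a state. \emph{Random} parameters are drawn
independently for each state, uniformly from its probability simplex.
Neither choice prevents the simulation.

\begin{theoremrep}
  \label{thm:random}
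  Let $\Mach,\obs,L$ be as in Thm.~\ref{thm:main} and let $\nu>0$. From
  an input $c$ one can compute a structure over a two-letter alphabet
  such that the run on $\obs$ from the uniform parameters is faithful to
  $c$, and the run from random parameters is faithful to $c$ with
  probability at least $1-\nu$.
\end{theoremrep}

\begin{proof}
  A \emph{chain} of length $n$ consists of $n$ new states, inserted
  between a transition and its target. Each has an $\epsilon$-transition
  to the next state, or to the target if it is the last one. Each also
  has a transition to $s_0$ labelled with a letter $\bot$ that does not
  occur in $\obs$.

  Let $E=C_24^{c_1+c_2}$, where the integer $C_2\ge C_0$ is chosen last,
  and let $x=x(q,c,2C_0E)$ for the initial instruction $q$. In $\Str$,
  insert a chain of length
  $n_k=\lceil\beta(\|x\|_1-x[A_k])\rceil$ after each transition
  $(s_0,*,s_k)$, and one of length $2E$ after the $!$-transition to the
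  plain module. Then pass to two letters as in
  Appendix~\ref{sec:binary}. Each chain state still has two outgoing
  transitions.

  The part outside the chains does not depend on $c$. So we can choose
  $\gamma$, depending only on $\Mach$ and $\nu$, such that all induced
  probabilities of transitions of $\Str$ are at least $\gamma$. This
  holds for the uniform parameters, and with probability at least
  $1-\nu/2$ for random ones. The choice of $\gamma$ fixes $C_0$.

  Define parameters $\bar\theta$ of $\Str$ as follows: multiply the
  probability of each transition that is followed by a chain by the
  product of the $\epsilon$-probabilities in that chain, and renormalize
  at $s_0$. No explanation uses $\bot$, and all explanations leave $s_0$
  equally often. So the first update has the same counts as the update
  of $\bar\theta$. Afterwards the chains are traversed with probability
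  one, and the two runs coincide. Hence it suffices to show that
  $\bar\theta$ encodes $c$.

  For the uniform parameters, a chain of length $n$ contributes the
  factor $2^{-n}$. Under $\bar\theta$ we thus have
  \[ \log(z_{k'}/z_k)=\beta\log2\cdot(x[A_{k'}]-x[A_k])+O(1),\qquad
     \zeta/(1-\zeta)=O(4^{-E}). \]
  For large $C_2$ this is an encoding with $V=2C_0E\log2$.

  For random parameters, the negative logarithm of the factor is a sum
  of $n$ independent standard exponential variables. Its mean and its
  variance are $n$. All chains have length $O(C_0E4^{c_1+c_2})$, and
  their number is constant. By Chebyshev's inequality, the probability
  that one of these sums deviates from its mean by more than $\beta E/8$
  is $O(C_04^{c_1+c_2}/E)=O(C_0/C_2)$. For large $C_2$ this is at most
  $\nu/2$. Outside the two exceptional events, the error in the second
  condition of Def.~\ref{def:encoding} is at most $\beta E/4+O(1)$, and
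  $\zeta/(1-\zeta)=O(e^{-3E/2})$. So $\bar\theta$ encodes $c$ with
  $V=2C_0E$.

  The integers $C_0$ and $C_2$ do not depend on $c$, so the structure is
  computable from $c$. \qed
\end{proof}

\begin{corollaryrep}
  \label{cor:undecidable}
  Fix $K>1$. None of the following tasks can be solved by an algorithm:
  \begin{enumerate}
  \item decide whether the parameters converge;
  \item decide whether the predictions converge;
  \item compute a rational number between $L_\infty/K$ and $KL_\infty$;
  \item compute a time $t$ with $L_t\ge L_\infty/K$.
  \end{enumerate}
  This holds over two letters, for a fixed structure and a fixed
  observation, with positive rational initial parameters as the input.
  It also holds for uniform initial parameters and a fixed observation,
  with the structure as the input.
\end{corollaryrep}

\begin{proof}
  Apply Thm.~\ref{thm:main} or Thm.~\ref{thm:random} to a machine with
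  an undecidable halting problem. This settles the first two tasks. For
  the others, repeat the observation $n$ times, where
  $(1024/729)^n>K^2$. All counts are multiplied by $n$, so the run is
  unchanged and all likelihoods are raised to the power $n$. An
  approximation within the factor $K$ now distinguishes the two possible
  limits. Finally, a solution of the fourth task would solve the third,
  since $L_t$ can be computed. \qed
\end{proof}

In particular, the number of iterations needed to come within a factor
$K$ of the limiting likelihood has no computable bound. Every stopping
rule that always terminates must stop too early on some instance, even
if it may inspect the model and perform arbitrary computations.

\begin{toappendix}

\section{Two Letters Suffice}
\label{sec:binary}

Encode the letters, including $\bot$, by distinct binary words of the
same length. At each state $s$, replace the observable transitions by a
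tree with root $s$. Its other nodes are new states, one for each
non-empty proper prefix of the code word of a letter available at $s$.
A transition $(s,a,s')$ becomes the route that follows the code word of
$a$ through the tree and enters $s'$ with the last bit. The
$\epsilon$-transitions are kept, and the observation is encoded letter
by letter.

Parameters $\hat\theta$ of the new structure induce parameters $\theta$
of the old one, by multiplication along the routes. The explanations of
the two observations correspond bijectively and have equal weights, so
the likelihoods agree. The count of a tree edge is the sum of the
counts of the routes through it. Hence the updated probabilities along
a route telescope to the updated probability of the old transition. In
other words, $\hat\theta^t$ induces $\theta^t$ for every $t$.

The map $\hat\theta\mapsto\theta$ is continuous. Conversely, for
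positive $\theta$, the probability of an edge leaving a new state is
the total probability of the routes through the edge, divided by that
of the routes through the state. So non-empty open sets of positive
parameters and their rational points lift to the new structure.

If $\hat\theta^t$ converges, then so does $\theta^t$. For the converse,
a new state with a single outgoing transition needs no argument. This
covers the trees at the states $u,v$ of loop modules and at chain
states. For every other new state, the denominator above is the total
probability of a non-empty set of letters at $s$. In our runs it is
bounded away from zero for $t\ge1$: at $s_k$ we have $r_{kw}\ge8/9$, in
the plain module we have $0\le\rho\le1/3$, and elsewhere it is a
positive constant. Thus convergence of $\theta^t$ implies convergence
of $\hat\theta^t$.

Finally, an encoded word has the same probability as the original word.
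The probability of an arbitrary binary word is a finite sum of such
probabilities, obtained by completing its last code word. So the
predictions converge for one structure exactly if they converge for the
other.

\end{toappendix}

\section{Conclusion}
\label{sec:conclusion}

We have shown that the Baum-Welch algorithm for HMMs with
$\epsilon$-loops can execute arbitrary programs while it increases the
likelihood of one fixed observation. Convergence can fail on open sets
of initial parameters, and it is undecidable whether it does. The best
possible likelihood is computable, but the likelihood that the
algorithm attains in the limit cannot even be approximated.

The results on the parameters and the likelihood carry over to EM
training of probabilistic context-free grammars with unit rules, that
is, to the inside-outside algorithm. Read the states of $\Str$ as
nonterminals, the transitions as right-linear rules, those into $s_0$
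as terminal rules, and the blocks as the corpus. The updates are then
the same.

These are worst-case statements in exact arithmetic. The models are
large and specially built, and the simulation is extremely slow. They
show that a convergence guarantee or a certified stopping rule needs
assumptions on the model or the data, or a change to the update. Our
construction relies on expected numbers of unobserved steps that grow
without bound, and we leave open whether the limit of the likelihood is
computable for HMMs without $\epsilon$-loops.

\begin{thebibliography}{99}

\bibitem{aw} N.~Abe and M.~K. Warmuth. On the computational complexity
  of approximating distributions by probabilistic automata.
  \emph{Machine Learning}, 9:205--260, 1992.

\bibitem{afp} G.~P. Andrade, R.~Frongillo, and G.~Piliouras. No-regret
  learning in games is Turing complete. arXiv:2202.11871, 2022.

\bibitem{amp} E.~Asarin, O.~Maler, and A.~Pnueli. Reachability analysis
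  of dynamical systems having piecewise-constant derivatives.
  \emph{Theoretical Computer Science}, 138:35--65, 1995.

\bibitem{bb} A.~Balanov and T.~Bendory. Global convergence of EM for
  univariate Gaussian mixtures with free weights. arXiv:2612.34252,
  2026.

\bibitem{bpsw} L.~E. Baum, T.~Petrie, G.~Soules, and N.~Weiss. A
  maximization technique occurring in the statistical analysis of
  probabilistic functions of Markov chains. \emph{Annals of
  Mathematical Statistics}, 41:164--171, 1970.

\bibitem{bksw} R.~Bernemann, B.~K\"onig, M.~Schaffeld, and T.~Weis.
  Probabilistic systems with hidden state and unobservable transitions.
  arXiv:2205.13871, 2022.

\bibitem{boyles} R.~A. Boyles. On the convergence of the EM algorithm.
  \emph{Journal of the Royal Statistical Society B}, 45:47--50, 1983.

\bibitem{dlr} A.~P. Dempster, N.~M. Laird, and D.~B. Rubin. Maximum
  likelihood from incomplete data via the EM algorithm. \emph{Journal
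  of the Royal Statistical Society B}, 39:1--38, 1977.

\bibitem{eisner} J.~Eisner. Parameter estimation for probabilistic
  finite-state transducers. In \emph{Proc.\ of ACL}, 2002.

\bibitem{hkpv} T.~A. Henzinger, P.~W. Kopke, A.~Puri, and P.~Varaiya.
  What's decidable about hybrid automata? \emph{Journal of Computer and
  System Sciences}, 57:94--124, 1998.

\bibitem{kiefer} S.~Kiefer. On computing the total variation distance
  of hidden Markov models. In \emph{Proc.\ of ICALP}, 2018.

\bibitem{minsky} M.~L. Minsky. \emph{Computation: Finite and Infinite
  Machines}. Prentice-Hall, 1967.

\bibitem{noll} D.~Noll. Convergence of the EM algorithm via proximal
  techniques.
  \url{https://www.math.univ-toulouse.fr/~noll/PAPERS/em_algo.pdf}.

\bibitem{rw} T.~Roughgarden and J.~R. Wang. The complexity of the
  $k$-means method. In \emph{Proc.\ of ESA}, 2016.

\bibitem{shapley} L.~S. Shapley. Some topics in two-person games. In
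  \emph{Advances in Game Theory}, pages 1--28. Princeton University
  Press, 1964.

\bibitem{vaida} F.~Vaida. Parameter convergence for EM and MM
  algorithms. \emph{Statistica Sinica}, 15:831--840, 2005.

\bibitem{wu} C.~F.~J. Wu. On the convergence properties of the EM
  algorithm. \emph{Annals of Statistics}, 11:95--103, 1983.

\bibitem{ybw} F.~Yang, S.~Balakrishnan, and M.~J. Wainwright.
  Statistical and computational guarantees for the Baum-Welch
  algorithm. \emph{Journal of Machine Learning Research},
  18(125):1--53, 2017.

\end{thebibliography}

\end{document}
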